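\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\s}[1]{\mathsf{#1}}

\title[Iteration bounds for escape time rearrangement]{Iteration bounds for escape time subgraph detection and partitioning of directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyd, Fraiman, Marzuola, Mucha and Osting search for subgraphs of $k$ vertices with long escape times by a rearrangement algorithm. They proved that it terminates and asked how many iterations it needs. We show that on every undirected graph, and every Eulerian directed graph, a complete run makes at most $\beta^2k(k+1)^2$ vertex exchanges, where $\beta$ is the relaxation parameter times the maximum degree. Neither the number of vertices nor the edge weights enter the bound in any other way. For general directed graphs the bound holds with an extra factor measuring imbalance, and no polynomial bound is possible: we construct directed graphs on $n$ vertices, with bounded $\beta$ and weights of polynomial bit length, that force $2^{\Omega(\sqrt n)}$ iterations. For partitioning, we prove that all local minimizers are bang-bang for the whole family of energies proposed by the same authors, and that their partitioner can nevertheless cycle.
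\end{abstract}

\maketitle

\section{Introduction}

A tightly knit group of vertices in a network can be defined by counting edges, as in the dense $k$-subgraph problem \cite{FKP}, or by how long it retains a random walker. The second definition applies without change to directed networks. Boyd, Fraiman, Marzuola, Mucha and Osting \cite{BFMMO} based a subgraph detector on it. They relax the mean escape time to an energy on functions $0\le\phi\le1$ and repeatedly select the $k$ vertices at which the gradient is largest. Their main result is that the energy is strongly convex, so that its maximizers are indicator functions and the algorithm ascends and terminates \cite[Proposition 2.4, Corollary 2.5, Proposition 2.8]{BFMMO}. On $n$ vertices that argument allows up to $\binom nk$ iterations. A quantitative bound for a given relaxation parameter is posed as an open question in their introduction.

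Finite termination is proved in the same way for the graph Merriman--Bence--Osher scheme \cite{vGGOB} and for Dirichlet partitions \cite{OWO}. A linear rate is known for a rearrangement method on an interval \cite{KMO}. The general theory of maximizing a strongly convex function by repeated linearization \cite{JNRS} gives bounds proportional to the range of the objective. Escape times, however, can be made arbitrarily large on a fixed graph by decreasing some edge weights. Monotonicity alone does not ensure fast termination either, as the exponential lower bounds for $k$-means show \cite{AV,Vattani}.

In this paper we answer the question of \cite{BFMMO} with a bound that does not involve the size of the energy. The proof uses three known ideas. One is convexity in logarithmic variables, in the spirit of Kingman \cite{Kingman}. Another is the supermodularity of hitting times \cite{BNS,CABP}. The third comes from streaming algorithms, where the value of all evicted elements is charged to the final solution \cite{FKMSZ,CK,CGQ}. In those algorithms the objective is linear or submodular, and a multiplicative margin is built into the exchange rule. We show that the escape time energy supplies such a margin by itself, and we give a charging argument for a supermodular objective in which vertices may return many times.

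\subsection{The Formulation and Main Results}

Consider a strongly connected weighted graph, possibly directed and with loops, on a set $V$ of $n\ge2$ vertices. Let $A$ be its adjacency matrix, $d=A\one$ its out-degree vector, $D=\operatorname{diag}(d)$, $P=D^{-1}A$ and $L=D-A$. For a potential $X\ge0$ with $X\ne0$, identified with a diagonal matrix, put
\begin{equation}\label{e:uv}
\G=(L+X)^{-1},\qquad u=\G d,\qquad v=\G^T\one,\qquad F(X)=\one^T\G d .
\end{equation}
For $\eps>0$, the relaxed mean escape time of \cite{BFMMO} is $E_\eps(\phi)=n^{-1}F(\eps^{-1}(1-\phi))$. Given $S\subsetneq V$, we take $X=\eps^{-1}(1-\chi_S)$ and write
\[
f(S)=nE_\eps(\chi_S),\qquad g_i(S)=\eps^{-1}u_iv_i .
\]
The \emph{score} $g_i(S)$ is the derivative of $nE_\eps$ with respect to $\phi_i$ at $\chi_S$. Fix $1\le k<n$. The \emph{subgraph detector} \cite[Algorithm 1]{BFMMO} starts from a set $S_0$ of size $k$, lets $S_{t+1}$ consist of $k$ vertices with the largest scores $g_i(S_t)$, and stops when $S_{t+1}=S_t$. We allow ties to be broken arbitrarily and assume exact arithmetic.

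Let $\mu>0$ solve $\mu^TL=0$; it is unique up to scaling. Our bounds involve
\[
\beta=\eps\max_i d_i,\qquad \Gamma=\frac{\max_i\mu_i}{\min_i\mu_i}.
\]
We have $\Gamma=1$ exactly when the graph is \emph{Eulerian}, meaning that weighted in-degrees and out-degrees agree. Every undirected graph is Eulerian. The default choice $\eps=50/\|L\|_{\rm Fro}$ of \cite{BFMMO} gives $\beta\le50$ on every graph without loops. Our main result, Theorem \ref{t:upper}, is that every run satisfies
\begin{equation}\label{e:main}
\sum_t|S_{t+1}\setminus S_t|\le\beta^2\,\Gamma^3\,k(k+1)^2 .
\end{equation}
In contrast, Theorem \ref{t:lower} gives directed graphs on which the detector takes $2^{\Omega(\sqrt n)}$ iterations at the default $\eps$.

For partitioning, let $\mathcal A_K$ be the set of $K$-tuples of nonnegative functions $\phi_1,\dots,\phi_K$ on $V$ with sum $\one$. For $\kappa\ge0$, consider
\begin{equation}\label{e:part}
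\min_{\mathcal A_K}\En_\kappa,\qquad \En_\kappa(\phi_1,\dots,\phi_K)=\sum_{j=1}^K\frac1{\kappa+nE_\eps(\phi_j)},
\end{equation}
with the convention $E_\eps(\one)=\infty$. For $\kappa=1/\delta$ this is a constant multiple of the energy (2.12) of \cite{BFMMO}, which is treated there for sufficiently small $\delta$ and used with $\delta=\eps$. For $\kappa=0$ it is the reciprocal energy (2.10), whose bang-bang property is left open there. Theorem \ref{t:bang} shows that for every $\kappa\ge0$, all local minimizers of \eqref{e:part} are partitions.

\subsection{Outline of the Paper}
Section \ref{s:analysis} contains the positive results. We sharpen the convexity of the energy, prove the bang-bang theorem, and then establish \eqref{e:main}. Section \ref{s:examples} contains the lower bounds for the detector and an example on which the partitioner cycles. Section \ref{s:disc} describes the gaps that remain.

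\section{Analysis of the methods}\label{s:analysis}

\subsection{Analysis of the relaxed energies}

Write $\ell=d+X$. The matrix $(D+X)^{-1}A$ is irreducible and substochastic, and one of its row sums is less than one. Therefore
\begin{equation}\label{e:neumann}
\G=\sum_{m\ge0}\big[(D+X)^{-1}A\big]^m(D+X)^{-1}
\end{equation}
converges and has positive entries, as in \cite[Lemma 2.1]{BFMMO}. It describes a walker that survives each visit to $i$ with probability $d_i/\ell_i$ and then jumps according to $P$. The number $u_i$ is the expected number of jumps of a walker started at $i$. The number $\ell_iv_i$ is the expected total number of visits to $i$ when one walker is started at every vertex.

For a walk $\gamma=(\gamma_0,\dots,\gamma_m)$ with $m\ge0$, let $N_i(\gamma)$ be the number of indices $j$ with $\gamma_j=i$, and set
\[
w_X(\gamma)=\prod_{j<m}P_{\gamma_j\gamma_{j+1}}\prod_{i\in V}(d_i/\ell_i)^{N_i(\gamma)} .
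\]

\begin{lemma}[Expansion over walks]\label{l:walks}
We have $F(X)=\sum_\gamma w_X(\gamma)$ and $\sum_\gamma N_i(\gamma)w_X(\gamma)=\ell_iu_iv_i$.
\end{lemma}

\begin{proof}
Since $w_X(\gamma)=d_{\gamma_m}\prod_{j<m}A_{\gamma_j\gamma_{j+1}}\prod_{j\le m}\ell_{\gamma_j}^{-1}$, the first identity follows from \eqref{e:neumann}. For the second, cut $\gamma$ at a marked visit to $i$. By \eqref{e:neumann}, the initial pieces sum to $v_i$ and the final pieces sum to $u_i$. The factor $\ell_i^{-1}$ of the marked visit occurs in both pieces, which accounts for the factor $\ell_i$.
\end{proof}

\begin{proposition}\label{p:log}
Let $X,X'$ be nonzero nonnegative potentials, let $\ell'=d+X'$, and let $u,v$ be given by \eqref{e:uv} at $X$. Then
\[
F(X')-F(X)\ge\sum_i\ell_iu_iv_i\log(\ell_i/\ell_i').
\]
\end{proposition}

\begin{proof}
We have $w_{X'}(\gamma)=w_X(\gamma)\exp\big(\sum_iN_i(\gamma)\log(\ell_i/\ell'_i)\big)$. Use $e^z\ge1+z$ and sum over $\gamma$ by Lemma \ref{l:walks}.
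\end{proof}

Because $\ell_i\log(\ell_i/\ell_i')\ge X_i-X_i'$, this strengthens the tangent plane inequality used in \cite{BFMMO}. The gain is that an entering vertex counts $1+\beta^{-1}$ times as much as a leaving vertex of the same score.

\begin{corollary}\label{c:margin}
Let $S,S'\subsetneq V$ and $c=\log(1+1/\beta)$. Then
\[
f(S')-f(S)\ge c\Big[(1+\beta)\sum_{y\in S'\setminus S}g_y(S)-\beta\sum_{x\in S\setminus S'}g_x(S)\Big].
\]
\end{corollary}

\begin{proof}
Put $b=\eps d_i\le\beta$. The $i$th term in Proposition \ref{p:log} is $(1+b)\log(1+1/b)\,g_i(S)$ if $i$ enters, and $-b\log(1+1/b)\,g_i(S)$ if $i$ leaves. Since $\frac1{1+b}<\log(1+1/b)<\frac1b$, the function $(1+b)\log(1+1/b)$ is decreasing and $b\log(1+1/b)$ is increasing. We may therefore replace $b$ by $\beta$.
\end{proof}

The next lemma is the relaxed form of the supermodularity of hitting times \cite{BNS,CABP}.

\begin{lemma}\label{l:super}
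If $H\subset S$, $Y\cap S=\emptyset$ and $S\cup Y\ne V$, then
\[
f(S\cup Y)-f(H\cup Y)\ge f(S)-f(H)\ge0 .
\]
\end{lemma}

\begin{proof}
In Lemma \ref{l:walks}, each walk $\gamma$ makes a nonnegative contribution to $f(S)-f(H)$. Adding $Y$ to both sets multiplies this contribution by $\prod_{y\in Y}(1+1/(\eps d_y))^{N_y(\gamma)}\ge1$.
\end{proof}

We turn to \eqref{e:part}. The energy $\En_\kappa$ need not be concave, as Proposition \ref{p:cycle} will show. However, $\mathcal A_K$ is a product of simplices, one for each vertex, so concavity in one vertex at a time is enough.

\begin{lemma}\label{l:coord}
For $\kappa\ge0$ and $i\in V$, the function $(\kappa+F(X))^{-1}$ is smooth and strictly concave in $X_i\in[0,\infty)$ when the other coordinates are fixed. Here $F(0)=\infty$.
\end{lemma}

\begin{proof}
Let $B$ be the principal submatrix of $L+X$ on $V\setminus\{i\}$. The walk reaches $i$ from every vertex, so the Neumann series shows that $B^{-1}$ exists and is nonnegative. Put $p=(A_{ji})_{j\ne i}$, $q=(A_{ij})_{j\ne i}$ and $d'=(d_j)_{j\ne i}$. Block inversion gives
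\[
F(X)=F_0+\frac{C}{X_i+r},
\]
where
\[
F_0=\one^TB^{-1}d'>0,\qquad C=(1+\one^TB^{-1}p)(d_i+q^TB^{-1}d')>0,\qquad r=q^T(\one-B^{-1}p).
\]
These three numbers do not depend on $X_i$. From $B\one\ge p$ we get $r\ge0$. If $X=0$ then $r=0$, in agreement with our convention. With $a=\kappa+F_0>0$,
\[
\frac1{\kappa+F(X)}=\frac1a-\frac{C}{a\,\big(a(X_i+r)+C\big)},
\]
which is smooth and strictly concave for $X_i\ge0$.
\end{proof}

\begin{theorem}[Bang-bang partitions]\label{t:bang}
For every $\eps>0$ and $\kappa\ge0$, every local minimizer of $\En_\kappa$ on $\mathcal A_K$ consists of the indicator functions of a partition of $V$, some of whose classes may be empty.
\end{theorem}

\begin{proof}
Fix $i$ and all values at the other vertices. By Lemma \ref{l:coord}, $\En_\kappa$ is a strictly concave function of the point $(\phi_1(i),\dots,\phi_K(i))$ of the unit simplex. Such a function has local minima only at extreme points.
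\end{proof}

\subsection{Analysis of the optimization schemes}

\subsubsection{Subgraph detector}

Let $S_0,\dots,S_T$ be any sequence of proper subsets of $V$. Define
\[
I_t=S_{t+1}\setminus S_t,\qquad O_t=S_t\setminus S_{t+1},\qquad H_t=\bigcap_{s=t}^TS_s,\qquad I_t^*=H_{t+1}\setminus H_t .
\]
The set $I_t^*\subset I_t$ consists of the vertices that enter at step $t$ and never leave again. We call these entries \emph{final}. The sets $I^*_t$ are disjoint subsets of $S_T$.

\begin{proposition}[Exchange inequality]\label{p:exchange}
Every such sequence satisfies
\[
(1+\beta)\sum_{t<T}\ \sum_{y\in I_t\setminus I_t^*}g_y(S_t)\le\beta\sum_{t<T}\ \sum_{x\in O_t}g_x(S_t).
\]
\end{proposition}

\begin{proof}
We follow $\Phi_t=f(S_t)-f(H_t)$, the part of the energy that relies on vertices which will later be removed. We have $\Phi_0\ge0$ and $\Phi_T=0$. The set $S'=S_{t+1}\setminus I_t^*$ contains $H_t$, so Lemma \ref{l:super} with $Y=I^*_t$ gives
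\[
\Phi_{t+1}=f(S'\cup I_t^*)-f(H_t\cup I_t^*)\ge f(S')-f(H_t)=\Phi_t+f(S')-f(S_t).
\]
Now $S'\setminus S_t=I_t\setminus I^*_t$ and $S_t\setminus S'=O_t$. By Corollary \ref{c:margin},
\[
\Phi_{t+1}-\Phi_t\ge c\Big[(1+\beta)\sum_{y\in I_t\setminus I_t^*}g_y(S_t)-\beta\sum_{x\in O_t}g_x(S_t)\Big].
\]
Summing over $t$ proves the claim.
\end{proof}

Scores inside $S$ can be arbitrarily large, but we only need to bound the scores outside $S$ from above.

\begin{lemma}\label{l:scores}
If $|S|=k$, $x\in S$ and $y\notin S$, then
\[
g_x(S)\ge\frac{1+\beta}{\beta\,\Gamma},\qquad g_y(S)\le\beta\,\Gamma^2(k+1)^2 .
\]
\end{lemma}

\begin{proof}
From $L\one=0$ and $\mu^TL=0$ we get $\G X\one=\one$ and $\mu^TX\G=\mu^T$. Hence, for every $i\in V$,
\[
\sum_{z\notin S}\G_{iz}=\eps,\qquad \frac\eps\Gamma\le\sum_{z\notin S}\G_{zi}\le\eps\Gamma .
\]
In particular $\G_{iy}\le\eps$ and $\G_{yi}\le\eps\Gamma$. Splitting the sums that define $u_y$ and $v_y$ between $S$ and $S^c$ gives
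\[
u_y\le(k\eps\Gamma+\eps)\max_id_i\le\beta\,\Gamma(k+1),\qquad v_y\le k\eps+\eps\Gamma\le\eps\Gamma(k+1).
\]
For $x\in S$, \eqref{e:neumann} gives $\G_{xx}\ge1/d_x$. Thus $u_x\ge1$ and $v_x\ge1/d_x+\eps/\Gamma$, and so $g_x(S)\ge1/\beta+1/\Gamma\ge(1+\beta)/(\beta\Gamma)$.
\end{proof}

\begin{theorem}[Iteration bound]\label{t:upper}
Let $S_0,\dots,S_T$ be successive distinct iterates of the subgraph detector on a strongly connected graph, with any $\eps>0$. Let $\theta_t=\min_{y\in I_t}g_y(S_t)$ be the threshold at step $t$. Then, for $T\ge1$,
\[
T\le\sum_{t<T}|I_t|\le(1+\beta)\,k\,\frac{\max_t\theta_t}{\min_t\theta_t}\le\beta^2\,\Gamma^3\,k(k+1)^2 .
\]
In particular, on an undirected or Eulerian graph there are at most $\beta^2k(k+1)^2$ nonstationary iterations.
\end{theorem}

\begin{proof}
The update rule gives $|I_t|=|O_t|\ge1$ and $g_y(S_t)\ge\theta_t\ge g_x(S_t)$ for $y\in I_t$ and $x\in O_t$. Proposition \ref{p:exchange} therefore yields $(1+\beta)\sum_t(|I_t|-|I_t^*|)\theta_t\le\beta\sum_t|I_t|\theta_t$, that is,
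\[
\sum_t|I_t|\,\theta_t\le(1+\beta)\sum_t|I_t^*|\,\theta_t .
\]
Since $\sum_t|I_t^*|\le k$, the middle inequality follows. Each $\theta_t$ is the score of a vertex outside $S_t$ and is at least the score of a vertex in $S_t$. It thus lies between the two bounds of Lemma \ref{l:scores}, which gives the last inequality.
\end{proof}

If the volume constraint is replaced by a fixed price $\theta$ per vertex, the bound is linear on all directed graphs.

\begin{corollary}\label{c:price}
Fix $\theta>0$, and let $S_0,\dots,S_T\subsetneq V$ satisfy $S_{t+1}=\{i:g_i(S_t)>\theta\}$. Then $\sum_t(|I_t|+|O_t|)\le2(1+\beta)n$.
\end{corollary}

\begin{proof}
Let $a$ be the number of nonfinal entries and $b$ the number of removals. Proposition \ref{p:exchange} gives $(1+\beta)a\le\beta b$. Every removal ends a stay that began at time $0$ or with a nonfinal entry, so $b\le a+n$. Hence $a\le\beta n$ and $b\le(1+\beta)n$. There are at most $n$ final entries.
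\end{proof}

\subsubsection{Graph partitioner}

At a partition $(S^1,\dots,S^K)$, the derivative of $-\En_\kappa$ with respect to $\phi_j(i)$ is the \emph{normalized score}
\begin{equation}\label{e:norm}
\frac{g_i(S^j)}{(\kappa+f(S^j))^2}.
\end{equation}
By Lemma \ref{l:coord} this derivative also exists when $S^j=V$, and we use it as the definition in that case. The \emph{graph partitioner} moves all vertices simultaneously to classes that maximize \eqref{e:norm}. For $\kappa=1/\eps$ it is \cite[Algorithm 2]{BFMMO}. We show in Section \ref{s:cycle} that it can cycle. Moving one vertex at a time removes the difficulty.

\begin{proposition}\label{p:seq}
For every $\eps>0$ and $\kappa\ge0$, moving one vertex to a class in which its normalized score is larger strictly decreases $\En_\kappa$. Repeating such moves leads in finitely many steps to a partition in which every vertex belongs to a class maximizing \eqref{e:norm}.
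\end{proposition}

\begin{proof}
Along the segment that describes the move, $\En_\kappa$ is concave by Lemma \ref{l:coord} and has negative initial derivative. There are finitely many partitions.
\end{proof}

\section{Worst-Case Examples}\label{s:examples}

\subsection{Subgraph Detection}

\subsubsection*{Undirected graphs.}
We first show that the number of iterations can grow at least linearly in $k$ when $\Gamma=1$ and $\beta$ is bounded.

\begin{proposition}\label{p:linear}
For every $\eps>0$ and all large even $k$, there are a connected undirected graph with degrees at most $3$ and an initial set from which the detector takes at least $k/(8+8\eps)$ iterations.
\end{proposition}

\begin{proof}
Take a path $1,\dots,k+1$ with unit weights and $k/2$ disjoint pairs, each joined by an edge of weight $\eta$. Choose $\eta$ so that $1+1/(\eps\eta)=\tau$, where $\tau=k/(4+4\eps)$. For large $k$ we have $0<\eta\le2$, and we add loops to make all degrees equal to $2$. Consider the sets $S$ of size $k$ made of a segment $\{1,\dots,m\}$ with $m\ge k/2$ and at most one vertex from each pair.

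Every component meets $S^c$, so $L+X$ is invertible. Since $u=2v$, the scores are ordered like the entries of $z=v/\eps-\one$, which is nonnegative and solves $(L+X)z=\chi_S/\eps$. On a pair meeting $S$, the value of $z$ is $\tau$ inside $S$ and $1$ outside. On the other pairs it is zero. Summing the equation over segments of the path gives $\sum_{i>m}z_i=m$ and
\[
z_i-z_{i+1}=i/\eps\quad(i\le m),\qquad z_i-z_{i+1}=\eps^{-1}\sum_{j>i}z_j\quad(m<i\le k).
\]
Thus $z$ is strictly decreasing along the path. If $m<k$, then $z_{m+1}\ge(m-z_{m+1})/\eps$, so $z_{m+1}\ge m/(1+\eps)>\tau$. Also, at most $m/\tau\le4+4\eps$ vertices outside $S$ have $z_i\ge\tau$. Only vertices with $z_i\ge\tau$ are selected. The next iterate therefore has the same form, with $m$ increased by at least $1$ and at most $4+4\eps$. Starting from $m=k/2$ gives the bound.

Finally, connect the components by edges of very small weight. The argument used finitely many strict comparisons of scores, and these persist by continuity.
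\end{proof}

\subsubsection*{A max-plus model for directed graphs.}
Binary counters are a standard source of long runs for local search; see \cite{AV,Vattani} for related constructions. To build one for the detector, we first describe graphs whose scores are determined by simple exponents.

A \emph{network} consists of a finite set $U$ and a root $o\notin U$. Each $i\in U$ has a \emph{width} $\sigma_i\ge1$ and a nonempty set of \emph{parents} in $U\cup\{o\}$, and the parent relation is acyclic. Each parent $p$ of $i$ comes with an \emph{offset} $\pi_{ip}$, where $\pi_{ip}\le0$ unless $p=o$. For $S\subset U$, define the \emph{height} $a_i$, the \emph{output} $\bar a_i$ and the \emph{exponent} $s_i$ recursively by $\bar a_o=0$ and
\[
a_i=\max_{p\text{ parent of }i}(\bar a_p+\pi_{ip}),\qquad
(\bar a_i,s_i)=\begin{cases}(a_i,\ a_i+\sigma_i),&i\in S,\\(a_i-\sigma_i,\ a_i-\sigma_i),&i\notin S.\end{cases}
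\]

\begin{lemma}[Realization]\label{l:real}
Suppose that all widths and offsets lie in $q^{-1}\mathbb Z$, where $q$ is a positive integer. Let $M\ge1+\sum\sigma_i+\sum|\pi_{ip}|$ be an integer, let $R\ge1$, and put $n=|U|+3$. There is a strongly connected directed graph without loops on $U\cup\{o,o',\dagger\}$ with the following properties.
\begin{enumerate}
\item Its weights have the form $2^{-r}$ with integers $0\le r\le O(Mqn\log(nR))$. Its degrees are at most $2$, and $2\le\|L\|_{\rm Fro}\le3$.
\item Let $\eps\in[1/R,R]$ and $S\subset U$. At the set $S\cup\{o,o'\}$, the vertices $o,o'$ score higher than all of $U$, and $\dagger$ scores lower than all of $U$. For $i,j\in U$, $s_i>s_j$ implies $g_i>g_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B=4nR$. Let $m$ be the least integer with $2^m>B^{2n+2}$, and let $\Lambda=2^{qm}$. For $i\in U$ set
\[
A_{i\dagger}=\Lambda^{-\sigma_i},\qquad A_{ip}=\Lambda^{\pi_{ip}-\sigma_i}\ \text{ for parents }p\in U,\qquad A_{io}=\Lambda^{\pi_{io}-M-\sigma_i}\ \text{ if $o$ is a parent}.
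\]
Also set $A_{oo'}=A_{o'o}=1$, $A_{o\dagger}=\Lambda^{-2M}$, and $A_{\dagger i}=\Lambda^{-3M}$ for all $i\ne\dagger$. The graph is strongly connected through $\dagger$. Two weights equal $1$ and all others are at most $1/\Lambda$, so (1) holds.

For (2) we use the walker described after \eqref{e:neumann}. The expected time to reach $\dagger$ is $2\Lambda^{2M}+1$ from $o$. By acyclicity it is at most $n+2\Lambda^{2M}+2\le3\Lambda^{2M}-1$ from every vertex. Hence $u_i\le3\Lambda^{2M}-1+u_\dagger$ for all $i$, and the equation for $u$ at $\dagger$ gives
\[
u_\dagger\le3\eps d_\dagger\Lambda^{2M}\le3Rn\Lambda^{-M}\le1 .
\]
It follows that $u_o=2\Lambda^{2M}+1+u_\dagger$ and $u_{o'}=u_o+1$ lie in $[2\Lambda^{2M},4\Lambda^{2M}]$.

A walker can return to a vertex of $U\cup\{\dagger\}$ only after surviving a visit to $\dagger$, which has probability at most $\eps d_\dagger\le1/2$. Therefore
\begin{equation}\label{e:visits}
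1\le\ell_iv_i\le2n\qquad(i\in U\cup\{\dagger\}).
\end{equation}
For $i\in U$ we have $\Lambda^{\sigma_i}d_i\in[1,n]$. Thus $\Lambda^{\sigma_i}\ell_i\in[1,n]$ if $i\in S$, and $\ell_i\in[1/R,2R]$ if $i\notin S$. By \eqref{e:visits}, $v_i$ is within a factor $B$ of $\Lambda^{\sigma_i}$ in the first case and of $1$ in the second.

Put $\tilde u_o=\Lambda^{-M}u_o$ and $\tilde u_p=u_p$ for $p\in U$. The equation for $u$ at $i\in U$ reads
\[
\Lambda^{\sigma_i}\ell_iu_i=\Lambda^{\sigma_i}d_i+u_\dagger+\sum_{p\text{ parent of }i}\Lambda^{\pi_{ip}}\tilde u_p .
\]
All heights and exponents lie in $[1-M,M-1]$, and $\tilde u_o$ is within a factor $B$ of $\Lambda^{M+\bar a_o}$. Suppose that $\tilde u_p$ is within a factor $B^r$ of $\Lambda^{M+\bar a_p}$ for each parent $p$. Then the right side lies between $B^{-r}\Lambda^{M+a_i}$ and $3nB^r\Lambda^{M+a_i}$, so $u_i$ is within a factor $B^{r+1}$ of $\Lambda^{M+\bar a_i}$. By induction, $u_iv_i$ is within a factor $B^{n+1}$ of $\Lambda^{M+s_i}$ for all $i\in U$.

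Distinct exponents differ by at least $1/q$, and $\Lambda^{1/q}>B^{2n+2}$. This proves the comparison within $U$, and also shows that $B^{n+1}<u_iv_i<\Lambda^{2M}$ on $U$. Finally, $u_\dagger v_\dagger\le2nR<B$, while $v_o,v_{o'}\ge1/2$ gives $u_ov_o,u_{o'}v_{o'}\ge\Lambda^{2M}$.
\end{proof}

\subsubsection*{A binary counter.}
Fix $J\ge1$ and put
\[
h_j=50(J+j),\qquad \xi_j=1-\frac j{J+1},\qquad t_j=\frac{\xi_j+\xi_{j+1}}2,
\]
so that $1>t_0>\xi_1>t_1>\dots>\xi_J>t_J>0$. The network has $J$ levels, one for each bit, and four pools shared by all levels. The lowest zero bit will raise the threshold high enough to clear the levels below it, after which the threshold falls again.

Level $j\in\{1,\dots,J\}$ consists of the vertices below. In a \emph{chain}, the first vertex has the listed parent and offset, and each later vertex has its predecessor as its parent, with offset $0$.
\begin{center}
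\begin{tabular}{lllll}
\toprule
vertices & number & width & parent & offset\\
\midrule
chain $\s P_j$ & $2h_j$ & $1$ & $o$ & $h_j+1$\\
$\s x_j$ & $1$ & $h_j-\xi_j$ & last of $\s P_j$ & $-1$\\
$\s e_j$ & $1$ & $10$ & $\s x_j$ & $0$\\
chain $\s Q_j$ & $2(h_j+4)$ & $1$ & $o$ & $h_j+5$\\
$\s b_j$ & $1$ & $h_j+4-\xi_j$ & last of $\s Q_j$ & $-1$\\
$\s c_j$ & $1$ & $21$ & $\s b_j$ & $0$\\
$\s Y_j$ & $2h_j+2j-2$ & $1$ & $\s c_j$ & $0$\\
$\s W_j$ & $2h_j+2j$ & $h_j/2-15$ & $o$ & $h_j/2-15+\xi_j$\\
\bottomrule
\end{tabular}
\end{center}
We call $\s x_j$ and $\s b_j$ the \emph{heads} of $\s P_j$ and $\s Q_j$. Fix a vertex $\s w_j\in\s W_j$, and put
\[
m_j=\sum_{i\le j}h_i+\sum_{i<j}(h_i+4),\qquad n_j=\sum_{i<j}|\s W_i| .
\]
The pools are lists $\s F,\s Z^1,\s Z^2,\s Z^3$, whose vertices have widths $1,3,5,7$ respectively. The first three are the unions of initial segments $\s F_j,\s Z_j^1,\s Z_j^2$, $1\le j\le J$. The sizes are
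\[
|\s Z^1_j|=m_j-2,\qquad|\s Z_j^2|=m_j+n_j,\qquad|\s Z^3|=n_J+J+2,\qquad|\s F_j|=|\s Z^3|-n_j-j-1 ,
\]
all of which are positive. Write $\s Z_j=\s Z_j^1\cup\s Z_j^2\cup\s Z^3$, and let $\s z^1,\s z^2$ be the first vertices of $\s Z^1,\s Z^2$. The parents of the pool vertices are as follows.
\begin{itemize}
\item For each $j$, every vertex of $\s F_j$ has the parent $\s w_j$, with offset $16-h_j/2$.
\item For each $j$, every vertex of $\s Z_j$ has the parent $\s e_j$, with offset $0$.
\item Every vertex of $\s Z^1$ has the parent $o$, with offset $-3$. Every vertex of $\s Z^2$ has the parent $\s z^1$, and every vertex of $\s Z^3$ has the parent $\s z^2$, with offset $0$.
\end{itemize}
The network has $O(J^2)$ vertices. To an integer $\omega=\sum_{i=1}^J\omega_i2^{i-1}$ with $\omega_i\in\{0,1\}$ we associate the set
\[
S(\omega)=\s Z^3\cup\bigcup_i(\s P_i\cup\s Q_i)\cup\bigcup_{\omega_i=0}\s W_i\cup\bigcup_{\omega_i=1}\big(\{\s b_i,\s c_i\}\cup\s Y_i\big).
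\]
Its size does not depend on $\omega$, because $|\s W_i|=|\s Y_i|+2$. A \emph{step with cutoff $t$} replaces $S$ by the set of vertices whose exponent at $S$ exceeds $t$.

\begin{lemma}\label{l:counter}
Let $0\le\omega<2^J-1$, and let $j$ be the least index with $\omega_j=0$. The following five steps lead from $S(\omega)$ to $S(\omega+1)$, and each preserves the size of the set. In the table, $i$ ranges over all indices less than $j$.
\begin{center}
\begin{tabular}{clll}
\toprule
step & cutoff & entering & leaving\\
\midrule
$1$ & $t_j$ & $\s x_j,\ \s b_j,\ \s F_j,\ \s x_i,\ \s W_i$ & $\s Z^3$\\
$2$ & $h_j-17.5$ & $\s e_j,\ \s c_j,\ \s Z_j$ & $\s W_j,\ \s F_j,\ \s P_i,\ \s Q_i,\ \s c_i,\ \s Y_i,\ \s W_i$\\
$3$ & $h_j+2.5$ & $\s Y_j$ & $\s P_j,\ \s x_i,\ \s b_i$\\
$4$ & $t_0$ & first halves of $\s P_j,\s P_i,\s Q_i$ & $\s x_j,\ \s e_j,\ \s Z_j^1$\\
$5$ & $t_{j-1}$ & $\s W_i$, second halves of $\s P_j,\s P_i,\s Q_i$ & $\s Z_j^2$\\
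\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
We first record the exponents at an arbitrary level $i$. Entries that we do not need are left blank.
\begin{center}
\begin{tabular}{llll}
\toprule
vertex & assumption & exponent if in $S$ & exponent if not in $S$\\
\midrule
$\s P_i$ & $\s P_i\subset S$ & $h_i+2$ & \\
$\s x_i$ & $\s P_i\subset S$ & $2h_i-\xi_i$ & $\xi_i$\\
$\s e_i$ & $\s P_i\cup\{\s x_i\}\subset S$ & $h_i+10$ & $h_i-10$\\
$\s Q_i$ & $\s Q_i\subset S$ & $h_i+6$ & \\
$\s b_i$ & $\s Q_i\subset S$ & $2h_i+8-\xi_i$ & $\xi_i$\\
$\s c_i$ & $\s Q_i\cup\{\s b_i\}\subset S$ & $h_i+25$ & $h_i-17$\\
$\s Y_i$ & $\s Q_i\cup\{\s b_i\}\subset S$, $\s c_i\notin S$ & & $h_i-18$\\
$\s Y_i$ & $\s Q_i\cup\{\s b_i,\s c_i\}\subset S$ & $h_i+5$ & $h_i+3$\\
$\s W_i$ & none & $h_i-30+\xi_i$ & $\xi_i$\\
\bottomrule
\end{tabular}
\end{center}
Three further facts follow from the definitions.
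\begin{enumerate}
\item[(a)] A head outside $S$ has output at most $\xi_i<1$. Its descendants in level $i$ that are outside $S$ then have negative exponents. If $\s x_i,\s e_i\notin S$, the output of $\s e_i$ is less than $-9$.
\item[(b)] Every vertex of $\s F$ has exponent less than $3$. If it is outside $S$, its exponent is $\xi_i$ for the least $i$ such that it belongs to $\s F_i$ and $\s w_i\in S$. If there is no such $i$, its exponent is negative.
\item[(c)] Suppose that $S$ contains either none or exactly the first half of a chain of length $2h$. The chain vertices in $S$ have exponent $h+2$, and the $r$th chain vertex outside $S$ has exponent $h+1-r$. A cutoff in $(0,1)$ therefore adds exactly the next $h$ vertices. The head has height $-h$ or $0$ respectively. Its exponent is negative if it is outside $S$, and also if the chain is disjoint from $S$.
\end{enumerate}

Levels above $j$ never change. Indeed, their exponents do not depend on other levels or on the pools. They exceed $h_j+20$ inside $S$ and are at most $\xi_{j+1}$ outside, while all five cutoffs lie in $[t_j,h_j+2.5]$. We now check the remaining vertices.

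\emph{Step 1.} All level vertices in $S$ have exponents greater than $1$. By the table and (a), the level vertices that enter are $\s x_i$ for $i\le j$, $\s b_j$, and $\s W_i$ for $i<j$. The least index with $\s w_i\in S$ is $j$, so by (b) exactly $\s F_j$ enters from $\s F$. All $\s e_i$ have outputs below $-9$. The heights on $\s Z^1$, $\s Z^2$ and $\s Z^3$ are thus $-3$, $-6$ and less than $-9$. All their exponents are negative, so $\s Z^3$ leaves and the others stay out.

\emph{Step 2.} All chains are in $S$. The heads of levels $i\le j$ are in $S$ and have exponents above $2h_1-1>h_J$, so they stay. All other exponents in levels $i<j$ are at most $h_i+25\le h_j-25$. In level $j$, the table shows that $\s P_j,\s Q_j$ stay, $\s e_j,\s c_j$ enter, $\s Y_j$ stays out, and $\s W_j$ leaves. By (b), no vertex of $\s F$ is selected. The output of $\s e_j$ is $h_j-10$, and that of every other $\s e_i$ is at most $h_j-60$. Hence the exponents are at least $h_j-17$ on $\s Z_j$ and at most $h_j-63$ on $\s Z^1\setminus\s Z_j^1$. The output of $\s z^1$ is $h_j-13$, so the exponents on $\s Z^2\setminus\s Z^2_j$ equal $h_j-18$.

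\emph{Step 3.} In a level $i<j$ only the two heads are in $S$, and they leave by (c). The other vertices of that level have exponents at most $h_i+5$ and stay out. In level $j$, the table shows that the only changes are that $\s P_j$ leaves and $\s Y_j$ enters. The vertices of $\s Z_j$ have height $h_j$ and exponents at least $h_j+3$, so they stay. All other pool vertices are outside $S$ and have heights at most $h_j$.

\emph{Step 4.} The chains $\s P_j$ and $\s P_i,\s Q_i$ for $i<j$ are disjoint from $S$. By (c), their first halves enter and none of their heads is selected. The vertex $\s e_j$ has height $-h_j$ and leaves, while $\s Q_j,\s b_j,\s c_j,\s Y_j$ stay. By (a), (b) and $t_0>\xi_1$, nothing else enters from the levels or from $\s F$. All $\s e_i$ have outputs below $-9$, and $\s z^1,\s z^2\in S$. Hence $\s Z^1,\s Z^2,\s Z^3$ all have height $-3$. Their exponents are $0,2,4$ respectively inside $S$ and negative outside. So only $\s Z_j^1$ leaves from these pools.

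\emph{Step 5.} By (c), the second halves enter and their heads stay out. By (a), so do the descendants of these heads within the levels. The vertices $\s Q_j,\s b_j,\s c_j,\s Y_j$ stay. The set $\s W_i$ enters exactly when $i<j$. No $\s w_i$ with $i\le j$ is in $S$ yet, so $\s F$ stays out by (b). The pool $\s Z^1$ has height $-3$ and stays out. The pools $\s Z^2,\s Z^3$ have height $-6$. Their exponents are $-1,1$ respectively inside $S$ and negative outside. So $\s Z_j^2$ leaves and $\s Z^3$ stays. The resulting set is $S(\omega+1)$.

It remains to count. In steps $1$, $3$, $4$ and $5$, the numbers of entering and leaving vertices both equal $|\s Z^3|$, $2h_j+2j-2$, $m_j$ and $m_j+n_j$ respectively. Since $|S(\omega+1)|=|S(\omega)|$, step $2$ preserves the size as well.
\end{proof}

\begin{theorem}[Long runs on directed graphs]\label{t:lower}
Let $R\ge1$ and $J\ge1$. There are a strongly connected directed graph without loops on $n=O(J^2)$ vertices and an initial set such that, for every $\eps\in[1/R,R]$ and every tie-breaking rule, the subgraph detector takes at least
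\[
5(2^J-1)=2^{\Omega(\sqrt n)}
\]
iterations. The degrees are at most $2$, and the weights are powers of $1/2$ with bit length polynomial in $n$ and $\log R$. For $R\ge25$ the range of $\eps$ includes the default value $50/\|L\|_{\rm Fro}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:real} to the counter, with $q=J+1$ and $M$ polynomial in $J$. Take $k=|S(0)|+2$ and start from $S(0)\cup\{o,o'\}$. If a step with some cutoff takes $S$ to $S'$ and $|S|=|S'|=k-2$, then Lemma \ref{l:real} shows that $S'\cup\{o,o'\}$ is the unique set of $k$ highest scoring vertices at $S\cup\{o,o'\}$. By Lemma \ref{l:counter}, the detector therefore passes through the sets $S(\omega)\cup\{o,o'\}$ for $\omega=0,\dots,2^J-1$, with five iterations between consecutive ones.
\end{proof}

\subsection{Graph Partitioning}\label{s:cycle}

In \cite[Section 2.2.2]{BFMMO}, concavity of the partition energy at $\delta=\eps$ is reported as an empirical observation, and descent of the partitioner is asserted. The next example shows that concavity and termination can both fail.

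\begin{proposition}\label{p:cycle}
For every $R\ge1$ there is a strongly connected directed graph such that, for all $\eps\in[1/R,R]$ and $\kappa\in[0,R]$, the graph partitioner with $K=2$ has a cycle of length two, and $\En_\kappa$ is not concave on $\mathcal A_2$. For $R\ge50$ this includes $\eps=50/\|L\|_{\rm Fro}$ with $\kappa=1/\eps$ or $\kappa=0$.
\end{proposition}

\begin{proof}
Take sources $i=1,\dots,N$, a hub $h$ and two traps $o_1,o_2$. For $a=1,2$ and small $\lambda>0$, set
\[
A_{ih}=N^{-1/2},\qquad A_{ho_a}=\tfrac12,\qquad A_{o_ao_a}=1,\qquad A_{o_1o_2}=A_{o_2o_1}=\lambda,\qquad A_{o_ai}=\lambda^2 .
\]
Let $S$ be either $S^+=V\setminus\{o_2\}$ or $S^-=\{o_1\}$. Let $\rho$ and $\rho'$ be the survival probabilities at a source and at the hub. They are both $1$ for $S^+$. For $S^-$ they are $p=\eps/(\eps+\sqrt N)$ and $q=\eps/(1+\eps)$.

Write the equations \eqref{e:uv} in the unknowns $\lambda u$, $\lambda v_{o_1}$ and $v_j$ for $j\ne o_1$, multiplying the equations for $u$ away from $o_1$ by $\lambda$. The resulting systems are continuous in $\lambda$, and they are triangular and nonsingular at $\lambda=0$. For fixed $N$, as $\lambda\to0$, we obtain
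\[
\lambda(u_{o_2},u_{o_1},u_h,u_i)\to\big(0,\,1,\,\tfrac12\rho',\,\tfrac12\rho\rho'\big),\qquad v_i\to\rho\sqrt N,\qquad v_h\to\rho'(1+N\rho).
\]
Moreover, $\lambda v_{o_1}$ has a limit of at least $1$, $v_{o_2}$ stays bounded, and $\lambda(\kappa+f(S))\to1+\frac12\rho'(1+N\rho)$. These limits are uniform in the stated ranges of $\eps$ and $\kappa$.

For both sets, the normalized score \eqref{e:norm} of $o_1$ thus has a positive limit, and that of $o_2$ tends to zero. Put $\Theta=(N+3)/(2+q(1+Np))$. The normalized score for $S^-$ divided by that for $S^+$ tends to
\[
p^2q\,\Theta^2\ \text{ at a source},\qquad q^2\,\frac{1+Np}{1+N}\,\Theta^2\ \text{ at the hub}.
\]
As $N\to\infty$ we have $p\to0$, $Np\to\infty$ and $p\,\Theta\to1/q$, uniformly in $\eps$. The first ratio tends to $1/q\ge1+1/R$ and the second to infinity.

Fix $N$ large and then $\lambda$ small. Exchanging $o_1$ and $o_2$ is a symmetry of the graph. At the partition $(V\setminus\{o_2\},\{o_2\})$, each trap therefore stays in its class, while the hub and all sources strictly prefer the second class. The next partition is the mirror image $(\{o_1\},V\setminus\{o_1\})$, and the following step returns to the first. The two partitions have equal energy, although the derivative from one toward the other is negative. Hence $\En_\kappa$ is not concave. The last assertion follows from $\|L\|_{\rm Fro}^2\to7/2$ as $\lambda\to0$.
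\end{proof}

\section{Discussion}\label{s:disc}

The subgraph detector is defined in the same way for directed and undirected graphs, but its worst-case behavior on the two classes is very different. Theorem \ref{t:upper} and Corollary \ref{c:price} locate the cause: for bounded $\beta$, a long run requires the threshold to move across many scales. On an Eulerian graph, Lemma \ref{l:scores} prevents this. We end with two directions in which our results are incomplete.

\subsection{Sharp exponents}
For bounded $\beta$, the worst case on undirected graphs lies between order $k$ and order $k^3$, by Proposition \ref{p:linear} and Theorem \ref{t:upper}. We have not determined the exponent, and we do not claim that the power of $\Gamma$ in \eqref{e:main} is optimal. The graphs of Theorem \ref{t:lower} use exponentially small weights, so a polynomial bound for unweighted directed graphs is not excluded.

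\subsection{Running time of partitioners}
Proposition \ref{p:seq} gives a partitioner that terminates for all parameters, but it gives no rate. The normalization in \eqref{e:norm} changes from step to step, and we do not know an analogue of Theorem \ref{t:upper} for it.

\end{document}
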